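# Provable Separation of Nesterov's Accelerated Gradient Method from the Heavy Ball Method for Over-Parameterized Neural Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

For over-parameterized two-layer ReLU networks, the known theorems give the heavy ball method (HB) and Nesterov's accelerated gradient method (NAG) the same accelerated rate at the same width. We prove that the two methods are not equivalent, even with full-batch gradients, standard random initialization, and the best constant tuning of HB.

We construct training sets of $n$ well-separated unit vectors with binary labels, for which the condition number $\kappa$ of the neural tangent kernel is polylogarithmic in $n$. On these sets, NAG converges to a global minimum at the rate $(1-1/(2\sqrt\kappa))^t$ once the width $m$ is polylogarithmic in $n$. For every width from there up to $n/\mathrm{polylog}(n)$, HB keeps the loss above a constant for $\Omega(\kappa/\log m)$ iterations, for every momentum parameter and every learning rate in its stability range. With its usual accelerated tunings, HB never reaches a global minimum, although gradient descent does. At width $n\,\mathrm{polylog}(n)$ HB accelerates, so the threshold is tight up to polylogarithmic factors.

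The cause is that HB can concentrate the residuals of many samples on a few, and thereby deactivate every neuron on one sample. The gradient correction of NAG prevents this.

**Keywords:** Neural networks; Over-parameterization; Neural tangent kernel; Nesterov's accelerated gradient method; Heavy ball method; Lower bounds

## 1. Introduction

Two forms of momentum are in common use for training neural networks: Polyak's heavy ball method (HB) [2] and Nesterov's accelerated gradient method (NAG) [3]. They differ by one term, the gradient correction [4]. On a quadratic with condition number $\kappa$, both reduce the iteration count of gradient descent (GD) from order $\kappa$ to order $\sqrt\kappa$. On neural networks, NAG has been observed to behave better when the momentum is large [5].

The neural tangent kernel (NTK) [6, 7] makes a rigorous comparison possible. For a randomly initialized two-layer ReLU network, Wang, Lin and Abernethy [8] proved that HB converges at the rate $(1-\Theta(1/\sqrt\kappa))^t$, where $\kappa$ is the condition number of the NTK matrix. Liu, Pan and Tao [1] proved the same rate for NAG under the same width requirement. Later work [9] obtained a better constant for NAG in a continuous-time model.

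All of these results are upper bounds, so they do not show that the gradient correction is ever needed. Is there a network and a training set on which NAG accelerates, while no tuning of HB does?

We show that there is, in the model of [1]. The contributions are as follows.

1. Firstly, we give a convergence criterion for GD, HB and NAG that works in any monotone norm of the residual. In an entrywise norm, it applies at widths far below the number $n$ of samples.
2. Secondly, we construct training sets on which NAG attains the accelerated rate at width $\mathrm{poly}(\kappa)$, while $n$ can be as large as $\exp(\Theta(\kappa^{1/7}))$.
3. Thirdly, we prove that on the same sets HB needs $\Omega(\kappa/\log m)$ iterations at every width $m$ from $\mathrm{poly}(\kappa)$ to $n/\mathrm{poly}(\kappa)$. One training set and one draw of the initialization serve for all constant tunings in the stability range. With the standard accelerated tunings, the loss of HB stays above a constant forever.
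4. Finally, we show that HB does accelerate on these sets at width $n\,\mathrm{poly}(\kappa)$. The width needed for acceleration can therefore be polylogarithmic in $n$ for NAG and nearly linear in $n$ for HB.

## 2. Related work

**First-order methods.** Lessard, Recht and Packard [10] found a smooth strongly convex function on which HB with Polyak's tuning does not converge. Goujaud, Taylor and Dieuleveut [11] proved that every tuning of HB is either slow on a quadratic or cycles on some smooth strongly convex function. Related results cover trajectories started at rest [12] and predetermined schedules [13]. We borrow from [11] the division of tunings into slow ones and failing ones. There, the function and the starting point are chosen after the tuning. Here the objective is one fixed network loss, and the starting point is random.

NAG damps directions of high curvature more strongly than HB does. This is well known [4], and Wang et al. [14] use it to separate the two methods in one-pass stochastic kernel regression. Our separation involves no gradient noise.

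**Convergence theory of over-parameterized neural networks.** The closest results are [1, 8, 9]. Liao and Kyrillidis [15] proved acceleration of NAG for deep ReLU networks. Our control of activation patterns follows [7, 16]. Treating the residual dynamics as a perturbed linear recursion follows [1, 8].

Small widths are known to suffice without momentum in other settings. Ji and Telgarsky [17] obtain polylogarithmic width for the logistic loss. Dana, Pillaud-Vivien and Bach [18] obtain logarithmic width for gradient flow on nearly orthogonal data. We know of no earlier lower bound that separates NAG from all tunings of HB on a randomly initialized network.

**Spectral tools.** Our construction combines two known facts. The complex eigenvalues for which HB is stable form an ellipse (see [19]). The spectrum of a tree on $\ell^p$ depends on $p$ and need not be real (see [20]). We also use generating functions of the iterates, for which [21] is a recent reference.

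## 3. Preliminaries

### 3.1 Notation

We write $\|\cdot\|$ for the Euclidean or spectral norm. We write $\|\cdot\|_\infty$ for the largest absolute entry of a vector, or the largest absolute row sum of a matrix. The symbol $|\cdot|$ acts entrywise, $\mathbf 1$ is the all-ones vector, $\mathbf J_K$ is the $K\times K$ all-ones matrix, and $z_+=\max\{z,0\}$.

A norm $N$ is *monotone* if $|\mathbf v|\le|\mathbf v'|$ implies $N(\mathbf v)\le N(\mathbf v')$. Its induced operator norm is also denoted by $N$.

The integer $K$ introduced in Section 4.2 is always assumed to exceed a sufficiently large absolute constant.

### 3.2 Problem setting

**The network.** As in [1], let
$$f(\mathbf W;\mathbf x)=\frac1{\sqrt m}\sum_{r=1}^m a_r\langle \mathbf w_r,\mathbf x\rangle_+ ,\qquad L(\mathbf W)=\frac12\sum_{i=1}^n\big(f(\mathbf W;\mathbf x_i)-y_i\big)^2 .$$
The inputs have unit norm. The initial weights $\mathbf w_r(0)\sim\mathcal N(0,\mathbf I)$ and the uniform signs $a_r$ are independent, and only $\mathbf W$ is trained. Put
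$$\boldsymbol\xi_t[i]=f(\mathbf W_t;\mathbf x_i)-y_i,\qquad h_{ri}(t)=\langle\mathbf w_r(t),\mathbf x_i\rangle,\qquad \mathbb I_{ri}(t)=\mathbb I\{h_{ri}(t)\ge0\}.$$
The $r$-th column of $\nabla L(\mathbf W_t)$ is $a_rm^{-1/2}\sum_j\boldsymbol\xi_t[j]\,\mathbb I_{rj}(t)\,\mathbf x_j$.

**GD, HB and NAG.** With $\mathbf W_{-1}=\mathbf V_0=\mathbf W_0$, the updates are
$$\begin{aligned}
\text{HB:}\quad&\mathbf W_{t+1}=\mathbf W_t+\beta(\mathbf W_t-\mathbf W_{t-1})-\eta\nabla L(\mathbf W_t),\\
\text{NAG:}\quad&\mathbf V_{t+1}=\mathbf W_t-\eta\nabla L(\mathbf W_t),\qquad \mathbf W_{t+1}=\mathbf V_{t+1}+\beta(\mathbf V_{t+1}-\mathbf V_t).
\end{aligned}$$
GD is the case $\beta=0$. Unrolling either recursion gives
$$\mathbf W_{t+1}-\mathbf W_t=-\sum_{s\le t}b_{t-s}\nabla L(\mathbf W_s).\tag{1}$$
For HB, $b_j=\eta\beta^j$. For NAG, $b_0=\eta(1+\beta)$ and $b_j=\eta\beta^{j+1}$ for $j\ge1$.

Let $\gamma_t=\sum_{j<t}b_j$, and let $\mathbf G$ be the Gram matrix of the inputs. Then
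$$h_{ri}(t)=h_{ri}(0)-\frac{a_r}{\sqrt m}\sum_{s<t}\gamma_{t-s}\sum_jG_{ij}\,\mathbb I_{rj}(s)\,\boldsymbol\xi_s[j].\tag{2}$$

**NTK theory.** The NTK matrix is $\bar{\mathbf H}[i,j]=\chi(G_{ij})$, where $\chi(u)=u(\pi-\arccos u)/(2\pi)$. Its extreme eigenvalues are $\lambda_{\min}$ and $\lambda_{\max}$, and $\kappa=\lambda_{\max}/\lambda_{\min}$.

For the linearized network of infinite width, $\boldsymbol\xi_t=p_t(\bar{\mathbf H})\boldsymbol\xi_0$, where
$$p_0=1,\qquad p_{t+1}(\mu)=p_t(\mu)-\mu\sum_{s\le t}b_{t-s}\,p_s(\mu).\tag{3}$$
These polynomials have the generating function
$$\sum_tp_t(\mu)z^t=\frac{1-\beta z}{D(z)},\qquad
D(z)=\begin{cases}1-(1+\beta-\eta\mu)z+\beta z^2&\text{(HB)},\\ 1-(1+\beta)(1-\eta\mu)z+\beta(1-\eta\mu)z^2&\text{(NAG)}.\end{cases}\tag{4}$$
Write $D(z)=(1-\varrho_1z)(1-\varrho_2z)$, and call $\varrho_1,\varrho_2$ the *characteristic roots*. If both have modulus at most $\varrho$, then
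$$|p_t(\mu)|\le\bar p_t(\varrho):=(t+1)\varrho^t+t\varrho^{t-1},\qquad\text{and}\qquad \sum_t\rho^{-t}\bar p_t(\varrho)\le\frac2{(\rho-\varrho)^2}\ \ \text{for }\varrho<\rho\le1.\tag{5}$$

HB is stable on the linearized problem only if $\eta<2(1+\beta)/\lambda_{\max}$. Our lower bound covers the larger set $0<\eta\le4/\lambda_{\max}$, $0\le\beta<1$.

## 4. Main results

### 4.1 Intuition behind the proof

This subsection is informal and is not used in the proofs.

By (2), the activation pattern on a sample changes little if the residuals of the samples correlated with it are small compared with $\sqrt m$. What matters is thus the entrywise size of $p_t(\bar{\mathbf H})\boldsymbol\xi_0$. The Euclidean norm, in which HB and NAG look alike, can miss a factor $\sqrt n$ here.

Suppose the correlations between samples form a binary tree of depth $k$. Under HB with $\beta$ near one, the residual behaves like a weakly damped wave. A wave starting at the leaves gains a factor $\sqrt2$ per level, and reaches the root with amplitude about $2^{k/2}$. Under NAG, the modes with large eigenvalues shrink geometrically, at a rate independent of $\kappa$. If the correlations are a small constant, this damping outweighs the gain.

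We then add one sample, the *probe*, which is weakly correlated with the roots of many trees. Their waves add up at the probe, so the probe leaves the linear regime while the trees stay in it. Each half-period of the oscillation pushes the neurons of one sign toward inactivity. In the end no neuron is active on the probe, and its label cannot be fitted. HB avoids this only when it is damped so strongly that it is about as slow as GD.

### 4.2 The training set

Fix integers $K$ and $1\le\ell\le K^{1/7}$, and put $B=K^{32}$. Let $\alpha\in(0,1/100]$ be the absolute constant fixed after Lemma 3. A *cluster* is a set of unit vectors with pairwise inner products $1/2$.

A *tree of depth $k$* has a cluster of size $K$ at each of the $2^k-1$ vertices of a complete binary tree. Samples in adjacent clusters have inner product $\alpha$. The samples in the root cluster are the *root samples*.

The training set $\mathcal D_{K,\ell}$ has three parts.

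* For each $k\in\{1,\dots,\ell\}$ and $y\in\{\pm1\}$, there is a *forest* $\mathcal F_{k,y}$. It consists of $B^4$ trees of depth $k$, all labelled $y$, and one probe labelled $+1$. The probe has inner product $B^{-3}$ with each of the $B^4K$ root samples of its forest.
* There is one further cluster, of size $6K$, labelled $+1$.
* There are $2K$ *isolated* samples, half labelled $+1$ and half labelled $-1$.

All other inner products between distinct samples are zero.

Let $\mathbf A_k$ be the adjacency matrix of the binary tree, so that $\|\mathbf A_k\|\le\|\mathbf A_k\|_\infty\le3$. The Gram matrix of one tree is $\frac12\mathbf I+(\frac12\mathbf I+\alpha\mathbf A_k)\otimes\mathbf J_K\succeq\frac12\mathbf I$, and its row sums are at most $K$. The probe couplings form a matrix of spectral norm $\sqrt K/B$. Hence $\mathbf G$ is positive definite, and the samples exist in $\mathbb R^n$.

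Since $\chi(1)=1/2$ and $\chi(1/2)=1/6$, the NTK block of one tree is
$$\mathbf H_k=\tfrac13\mathbf I+\big(\tfrac16\mathbf I+\chi(\alpha)\mathbf A_k\big)\otimes\mathbf J_K .$$
It acts as $1/3$ on vectors that sum to zero on every cluster. On vectors that are constant on every cluster, it acts as
$$\nu\mathbf I+\tau\mathbf A_k,\qquad \nu=\frac13+\frac K6,\qquad \tau=\chi(\alpha)K\le\frac K{200},\qquad [\nu-3\tau,\nu+3\tau]\subset\Big[\frac K7,\frac K5\Big].\tag{6}$$
A probe couples only to cluster sums. So the eigenvalues of a forest are $1/3$ or lie within $\sqrt K/B$ of $[1/2,K/5]$. The large cluster has eigenvalues $1/3$ and $K+1/3$. Therefore
$$\lambda_{\min}=\tfrac13,\qquad\lambda_{\max}=K+\tfrac13,\qquad\kappa=3K+1,\qquad K^{129}2^\ell\le n\le4K^{129}2^\ell.\tag{7}$$

### 4.3 Residual dynamics

Fix $R>0$. Let $\mathcal E_R$ be the event that, for all $i,j$,
$$\Big|\frac1m\sum_r\mathbb I_{ri}(0)\mathbb I_{rj}(0)-\frac{\pi-\arccos G_{ij}}{2\pi}\Big|\le R,\qquad \#\{r:|h_{ri}(0)|\le R\}\le2Rm .$$
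By Hoeffding's inequality, $\mathcal E_R$ fails with probability at most $3n^2e^{-2mR^2}$. We call sample $i$ *stable up to time $t$* if $|h_{ri}(s)-h_{ri}(0)|\le R$ for all $r$ and all $s\le t$.

The next two lemmas hold for every training set and for all three methods.

**Lemma 1.** *There are numbers $\bar{\mathbb I}_{ri}(t)\in[0,1]$ such that*
$$\boldsymbol\xi_{t+1}=\boldsymbol\xi_t-\sum_{s\le t}b_{t-s}\mathbf H_{t,s}\boldsymbol\xi_s,\qquad \mathbf H_{t,s}[i,j]=\frac{G_{ij}}m\sum_r\bar{\mathbb I}_{ri}(t)\,\mathbb I_{rj}(s).$$
*On $\mathcal E_R$, if $i$ and $j$ are stable up to time $t+1$, then $|\mathbf H_{t,s}[i,j]-\bar{\mathbf H}[i,j]|\le5R|G_{ij}|$ for all $s\le t$.*

We compare this recursion with (3). For any vector sequence $\boldsymbol\xi_t$ and any square matrix $\mathbf H$, linearity gives
$$\boldsymbol\xi_t=p_t(\mathbf H)\boldsymbol\xi_0+\sum_{s<t}p_{t-1-s}(\mathbf H)\,\mathbf e_s,\qquad\text{where}\quad \mathbf e_t=\boldsymbol\xi_{t+1}-\boldsymbol\xi_t+\sum_{s\le t}b_{t-s}\mathbf H\boldsymbol\xi_s.\tag{8}$$

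**Lemma 2.** *Let $N$ be a monotone norm with $\|\cdot\|_\infty\le MN(\cdot)$ on vectors. Let $\mathbf H$ be an $n\times n$ matrix and let $0<\rho\le1$. Suppose that*
$$\sum_j\rho^{-j-1}b_j\le1,\qquad \sum_t\rho^{-t}N(p_t(\mathbf H))\le\Gamma,$$
$$5R\,N(|\mathbf G|)+N(\bar{\mathbf H}-\mathbf H)\le\frac1{2\Gamma},\qquad 2M\Gamma\,N(|\mathbf G|)\,N(\boldsymbol\xi_0)\le R\sqrt m .$$
*Then on $\mathcal E_R$ we have $N(\boldsymbol\xi_t)\le2\Gamma\rho^tN(\boldsymbol\xi_0)$ for all $t$.*

The proofs are in Appendices A and B.

### 4.4 Convergence analysis

For the upper bounds we use the hyperparameter formulas of [1], evaluated at the exact spectrum of $\bar{\mathbf H}$:
$$\eta_*=\frac1{2\lambda_{\max}},\qquad\beta_*=\frac{3\sqrt\kappa-2}{3\sqrt\kappa+2}.$$

**Table 1.** Summary of the results on $\mathcal D_{K,\ell}$.

| Method | Width | Hyperparameters | Outcome |
|---|---|---|---|
| GD | $m\ge\kappa^{200}$ | $\eta_*$ | rate $(1-\frac1{4\kappa})^t$ |
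| NAG | $m\ge\kappa^{200}$ | $\eta_*,\beta_*$ | rate $(1-\frac1{2\sqrt\kappa})^t$ |
| HB | $\kappa^{200}\le m\le n\kappa^{-200}$ | any $\eta\le4/\lambda_{\max}$, any $\beta$ | $L\ge\frac18$ for $\Omega(\kappa/\log m)$ steps |
| HB | $\kappa^{200}\le m\le n\kappa^{-200}$ | $\eta_*,\beta_*$ | $L\ge\frac18$ forever |
| HB | $m\ge n\kappa^{200}$ | $\eta_*,\beta_*$ | rate $(1-\frac1{2\sqrt\kappa})^t$ |

The first ingredient is that NAG is entrywise stable for any weak coupling between clusters.

**Lemma 3.** *There is an absolute constant $c_0\in(0,1)$ with the following property. For NAG with $(\eta_*,\beta_*)$, and for GD with $\eta_*$, every square matrix $\mathbf E$ with $\|\mathbf E\|_\infty\le c_0K$ satisfies*
$$\|p_t(\nu\mathbf I+\mathbf E)\|_\infty\le2\,\bar p_t(1-c_0)\qquad\text{for all }t.$$

We now fix $\alpha=\min\{1/100,c_0/2\}$, so that Lemma 3 applies to $\mathbf E=\tau\mathbf A_k$. We also put $c_1=\chi(\alpha)/4$.

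The second ingredient is that weakly damped HB produces an oscillation at the root that is amplified by $2^{k/2}$. The subscript "root" denotes the common entry of a vector on the root cluster.

**Lemma 4.** *Let $\log_2K\le k\le K^{1/7}$. Consider HB with $\omega:=\sqrt{\eta K}\le2$ and $0<1-\beta\le c_1\omega/k$. Define*
$$S_t=\frac K2\,2^{-k/2}\big(\mathbf H_k^{-1}p_t(\mathbf H_k)\mathbf 1\big)_{\rm root},\qquad t_1=\lceil k^2/\omega\rceil .$$
*Then, for all $t$,*
$$|S_t|\le\frac{7\,\|p_t(\mathbf H_k)\mathbf 1\|}{2\sqrt{K2^k}}\le7,\tag{9}$$
*and*
$$\sum_{t<t_1}(S_t)_+\ge\frac3\omega,\qquad\sum_{t<t_1}(-S_t)_+\ge\frac3\omega.\tag{10}$$

The proofs are in Appendices C and D. We can now state the two main results, which are proved in Appendices F and G.

**Theorem 1.** *Take the inputs of $\mathcal D_{K,\ell}$ and any width $m\ge\kappa^{200}$. With probability at least $1-e^{-\kappa/10}$ over the initialization, for all labels in $[-1,1]$, the bound*
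$$\|\boldsymbol\xi_t\|\le\kappa^{68}\sqrt n\,\rho^t\qquad\text{for all }t$$
*holds in each of the following cases.*

*(a) NAG with $(\eta_*,\beta_*)$, and $\rho=1-\frac1{2\sqrt\kappa}$.*

*(b) GD with $\eta_*$, and $\rho=1-\frac1{4\kappa}$.*

*(c) HB with $(\eta_*,\beta_*)$, and $\rho=1-\frac1{2\sqrt\kappa}$, provided that $m\ge n\kappa^{200}$.*

**Theorem 2.** *There is an absolute constant $c>0$ with the following property. Take $\mathcal D_{K,\ell}$ and any width with $\kappa^{200}\le m\le n\kappa^{-200}$. With probability at least $1-e^{-\kappa/10}$ over the initialization, HB satisfies the following simultaneously for all $0<\eta\le4/\lambda_{\max}$ and $0\le\beta<1$.*

*(a) $L(\mathbf W_t)\ge1/8$ for every $t\le c\kappa/\log m$.*

*(b) If $\eta\lambda_{\max}\ge1/4$ and $4/\kappa\le1-\beta\le c/\log m$, then $L(\mathbf W_t)\ge1/8$ for every $t\ge0$. Moreover, from some time on, all $m$ neurons are inactive on one training sample.*

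**Remark 1 (iterations).** NAG reaches $L\le\varepsilon$ in $\mathcal O(\sqrt\kappa\log(n/\varepsilon))$ iterations. Take $\ell=\lceil C\log_2K\rceil$ with any constant $C\ge300$. Then $n=\mathrm{poly}(\kappa)$, and the width range of Theorem 2 is not empty. To reach $L\le1/10$, NAG needs $\mathcal O(\sqrt\kappa\log\kappa)$ iterations and the best tuning of HB needs $\Omega(\kappa/\log\kappa)$. By Theorem 1(b), the latter bound is tight up to logarithmic factors.

**Remark 2 (width).** Take $\ell=\lfloor K^{1/7}\rfloor$, so that $\kappa=\Theta(\log^7n)$. Then NAG accelerates at width $\mathrm{polylog}(n)$ and reaches $L\le1/10$ in $\mathcal O(\kappa^{9/14})$ iterations. HB needs $\Omega(\kappa^{6/7})$ iterations at every width from there up to $n/\mathrm{polylog}(n)$. By Theorem 1(c), this upper end is sharp up to polylogarithmic factors.

**Remark 3 (standard tunings).** In Theorem 2 we have $\log m\le\kappa^{1/7}$. Part (b) therefore covers every tuning with $\eta\lambda_{\max}\in[1/4,4]$ and $1-\beta=\Theta(1/\sqrt\kappa)$. This includes Polyak's tuning, the tuning of [8], and $(\eta_*,\beta_*)$. In the last case, removing the gradient correction and changing nothing else turns accelerated convergence into a failure to reach any global minimum.

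## 5. Conclusion and future work

The equal guarantees for HB and NAG in [1, 8] hold at widths large enough to hide a real difference between the methods. At smaller widths, the gradient correction can decide whether momentum accelerates training, and even whether the training set is fitted at all.

The result has three limitations.

* The training sets are worst-case constructions in dimension $n$. The constants are not optimized and are too large for simulation, so we report no experiments.
* The loss is a sum over samples, as in [1]. The lower bound concerns fitting every sample and does not preclude a small average loss.
* The hyperparameters of HB are constant, and learning rates above $4/\lambda_{\max}$ are not treated. In particular, we do not rule out a momentum warm-up.

It would be interesting to know whether the same concentration of the residual occurs on natural data, and how long a warm-up HB needs to match NAG.

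## Appendix A. Proof of Lemma 1

Define
$$\bar{\mathbb I}_{ri}(t)=\int_0^1\mathbb I\{(1-v)h_{ri}(t)+v\,h_{ri}(t+1)\ge0\}\,dv.$$
Then $h_{ri}(t+1)_+-h_{ri}(t)_+=\bar{\mathbb I}_{ri}(t)\,(h_{ri}(t+1)-h_{ri}(t))$. Multiply by $a_r/\sqrt m$, sum over $r$, and use (1). This gives the recursion.

Now let $i$ and $j$ be stable up to time $t+1$. If $|h_{ri}(0)|>R$ and $|h_{rj}(0)|>R$, then $\bar{\mathbb I}_{ri}(t)\mathbb I_{rj}(s)=\mathbb I_{ri}(0)\mathbb I_{rj}(0)$. On $\mathcal E_R$, at most $4Rm$ neurons violate this condition, and the initial average is within $R$ of its mean. The total error is at most $5R|G_{ij}|$. ∎

## Appendix B. Proof of Lemma 2

Let $Z_t=\sum_{s\le t}\rho^{-s}N(\boldsymbol\xi_s)$. We prove $Z_t\le2\Gamma N(\boldsymbol\xi_0)$ by induction. The case $t=0$ holds because $\Gamma\ge1$.

Assume the bound at time $t$. Since every $\gamma_j\le1$, formula (2) gives, for $s\le t+1$,
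$$|h_{ri}(s)-h_{ri}(0)|\le MN(|\mathbf G|)Z_t/\sqrt m\le R.$$
So all samples are stable up to time $t+1$. By Lemma 1 and the monotonicity of $N$, the errors in (8) satisfy
$$N(\mathbf e_s)\le\frac1{2\Gamma}\sum_{s'\le s}b_{s-s'}N(\boldsymbol\xi_{s'})\qquad(s\le t).$$
Hence $\sum_{s\le t}\rho^{-s-1}N(\mathbf e_s)\le Z_t/(2\Gamma)$. Summing (8) over the times $s\le t+1$ with weights $\rho^{-s}$ gives
$$Z_{t+1}\le\Gamma N(\boldsymbol\xi_0)+Z_t/2\le2\Gamma N(\boldsymbol\xi_0).\qquad∎$$

## Appendix C. Proof of Lemma 3

As $K\to\infty$, we have $\eta_*\nu\to1/12$ and $\beta_*\to1$. At $\eta\mu=1/12$ and $\beta=1$, the characteristic roots of NAG are complex conjugates of modulus $\sqrt{11/12}$. At $\eta\mu=1/12$, the roots of GD are $11/12$ and $0$.

The roots depend continuously on $(\eta\mu,\beta)$. So there is $c_0>0$ such that they have modulus at most $1-c_0$ for all complex $\mu$ with $|\eta\mu-1/12|\le2c_0$, provided $\beta\ge1-c_0$ in the case of NAG.

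Since $\eta_*\le1/(2K)$, this applies on the circle $|\mu-\nu|=2c_0K$. On that circle, the Neumann series gives $\|((\mu-\nu)\mathbf I-\mathbf E)^{-1}\|_\infty\le1/(c_0K)$. The claim now follows from (5) and Cauchy's formula
$$p_t(\nu\mathbf I+\mathbf E)=\frac1{2\pi\mathrm i}\oint p_t(\mu)\big((\mu-\nu)\mathbf I-\mathbf E\big)^{-1}d\mu.\qquad∎$$

## Appendix D. Proof of Lemma 4

We work on the space of vectors that are constant on every cluster. By (6), the spectrum of $\mathbf H_k$ on this space lies in $[K/7,K/5]$. Put $\delta=c_1\omega/k$. Note that $k$ is large, because $k\ge\log_2K$.

**Step 1: proof of (9).** A vector in this space has root entry at most $K^{-1/2}$ times its norm. Together with $\|\mathbf H_k^{-1}\|\le7/K$, this gives the first inequality. Since $\|\mathbf 1\|\le\sqrt{K2^k}$, the second follows once we show $|p_t(\mu)|\le2$ on $[K/7,K/5]$.

Let $u=\eta\mu\in[\omega^2/7,4/5]$ and $d=1+\beta-u$. Then $p_{t+1}=dp_t-\beta p_{t-1}$ with $p_{-1}=p_0=1$. By induction,
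$$p_t^2-d\,p_tp_{t-1}+\beta p_{t-1}^2=\beta^tu .$$
The left side is at least $(4\beta-d^2)p_t^2/(4\beta)$. Since $(1-\beta)^2\le\delta^2\le u/5$,
$$4\beta-d^2=2u(1+\beta)-u^2-(1-\beta)^2\ge u.$$
Hence $p_t^2\le4$. This also shows that the characteristic roots have modulus $\sqrt\beta$.

**Step 2: the generating function.** For $0<|z|<1$, let $\mu(z)=-(1-z)(1-\beta z)/(\eta z)$. At an eigenvalue $\lambda$, the denominator in (4) equals $\eta z(\lambda-\mu(z))$, and it is nonzero by Step 1. Therefore
$$\sum_tz^t\,\frac{p_t(\lambda)}\lambda=\frac1{1-z}\Big(\frac1\lambda-\frac1{\lambda-\mu(z)}\Big).$$
Writing $\psi(\mu)=((\mathbf H_k-\mu\mathbf I)^{-1}\mathbf 1)_{\rm root}$, we obtain
$$\sum_tz^tS_t=\frac{K2^{-k/2}}{2(1-z)}\big(\psi(0)-\psi(\mu(z))\big).\tag{11}$$

**Step 3: the resolvent at the root.** For real $\mu\le0$, the Neumann series in $\|\cdot\|_\infty$ gives
$$|\psi(\mu)|\le\frac1{\nu-3\tau}\le\frac7K.\tag{12}$$

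Now let $\mu$ be a complex number outside the spectrum with $|\mu-\nu|\le\tau/k$. The vector $(\mathbf H_k-\mu\mathbf I)^{-1}\mathbf 1$ takes a constant value $\psi_j$ on level $j$, where level $1$ is the root. With $\psi_0=\psi_{k+1}=0$,
$$\tau\psi_{j-1}+(\nu-\mu)\psi_j+2\tau\psi_{j+1}=1\qquad(1\le j\le k).$$
Let $g=1/(\nu+3\tau-\mu)$, so that $|g|\ge1/(4\tau)\ge50/K$. The numbers $d_j=2^{j/2}(\psi_j-g)$ satisfy
$$d_{j+1}=\frac{\mu-\nu}{\sqrt2\,\tau}\,d_j-d_{j-1}.$$
Thus $\max\{|d_{j-1}|,|d_j|\}$ grows by a factor of at most $1+1/k$ per step. It follows that
$$2^{(k+1)/2}|g|=|d_{k+1}|\le e\max\{|d_0|,|d_1|\}\le e\sqrt2\,(|\psi_1|+|g|).$$
Since $k$ is large,
$$|\psi(\mu)|\ge(2^{k/2}/e-1)\,|g|\ge17\cdot2^{k/2}/K.\tag{13}$$

**Step 4: proof of (10).** Let $\rho=1-\delta$. Choose $\theta\in(0,\pi)$ with $(1+\beta)(1-\cos\theta)=\eta\nu$, and put $z=\rho e^{\mathrm i\theta}$. Direct calculation gives
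$$\eta(\mu(z)-\nu)=-(\rho^{-1}-1)(1-\beta\rho)\cos\theta+\mathrm i\,\big[(\rho^{-1}-1)+(1-\beta\rho)\big]\sin\theta .$$
Both $\rho^{-1}-1$ and $1-\beta\rho$ lie in $[0,2\delta]$. Also $\delta\le\omega/3$, and $\sin\theta\le|1-e^{\mathrm i\theta}|\le\sqrt{2\eta\nu}\le2\omega/3$. Hence
$$|\mu(z)-\nu|\le4\delta\omega/\eta=\tau/k,\qquad|1-z|\le\omega .$$
By (11), (12) and (13),
$$\sum_t\rho^t|S_t|\ge\Big|\sum_tz^tS_t\Big|\ge\frac8\omega .$$

Next apply (11) at the real point $z=\rho$, where $\mu(\rho)<0$. By (12),
$$\Big|\sum_t\rho^tS_t\Big|\le\frac{7\cdot2^{-k/2}}\delta\le\frac1\omega .$$
So $\sum_t\rho^t(\pm S_t)_+\ge7/(2\omega)$ for both signs. By (9), the terms with $t\ge t_1$ contribute at most
$$\frac{7\rho^{t_1}}\delta\le\frac{7ke^{-c_1k}}{c_1\omega}\le\frac1{2\omega}.$$
This proves (10). ∎

## Appendix E. Supporting lemmas

From now on $R=K^{-20}$. Write the initial output vector as $\bar f\,\mathbf 1+\tilde{\mathbf f}$, where $\bar f=\sum_ra_r/\sqrt{2\pi m}$.

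For a tree, let $\boldsymbol\Pi$ be the orthogonal projection onto the span of its $k$ level indicators and the $K$ coordinate vectors of its root samples. This span has dimension at most $2K$. It is the direct sum of the level-constant vectors and the zero-sum vectors on the root cluster. Both are invariant under $\mathbf H_k$, so $\boldsymbol\Pi$ commutes with $\mathbf H_k$.

**Lemma 5.** *Let $m\ge\kappa^{200}$. With probability at least $1-e^{-\kappa/10}$, all of the following hold.*

*(i) The event $\mathcal E_R$ holds, and each of the two signs is carried by at least $m/3$ neurons.*

*(ii) $|\bar f|\le\sqrt K$ and $\|\tilde{\mathbf f}\|_\infty\le\sqrt K$. On every tree, $\|\boldsymbol\Pi\tilde{\mathbf f}\|\le K^2$.*

*(iii) With the labels of $\mathcal D_{K,\ell}$, some isolated sample has $|\boldsymbol\xi_0[i]|\ge1$.*

*(iv) If $m\le n$, then $|h_{ri}(0)|\le\sqrt K$ for all $r,i$. In that case also, for every neuron $r$ and every forest, each of the conditions $h_{rj}(0)>R$ and $h_{rj}(0)<-R$ holds for at least a fraction $\frac12-R$ of the root samples $j$.*

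*Proof.* Part (i) and the bound on $\bar f$ follow from Hoeffding's inequality.

For the rest of (ii), condition on the signs $a_r$. We use Gaussian concentration [22]: a $\Lambda$-Lipschitz function of a standard Gaussian vector deviates from its mean by more than $\Lambda\sqrt K$ with probability at most $2e^{-K/2}$. Each entry of $\tilde{\mathbf f}$ is a centered $1$-Lipschitz function of $\mathbf W_0$. If $\mathbf v$ is a unit vector supported on a tree, then $\langle\mathbf v,\tilde{\mathbf f}\rangle$ is centered and $\sqrt K$-Lipschitz, because the Gram matrix of the tree has norm at most $K$. Applying this to an orthonormal basis of the range of $\boldsymbol\Pi$ gives $\|\boldsymbol\Pi\tilde{\mathbf f}\|\le K\sqrt{2K}\le K^2$.

For (iii), split the isolated samples into $K$ pairs $(i,i')$ with labels $(+1,-1)$. Given the signs, their initial outputs are independent and identically distributed. So each pair independently satisfies $\boldsymbol\xi_0[i']-\boldsymbol\xi_0[i]\ge2$ with probability at least $1/2$. Thus (iii) fails with probability at most $2^{-K}$.

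The first claim of (iv) is a Gaussian tail bound. For the second, distinct trees are orthogonal, so their initial pre-activations are independent. In each tree, the fraction in question has mean at least $1/2-R/2$. Hoeffding's inequality over the $B^4$ trees gives failure probability at most $e^{-B^4R^2/2}$.

The total failure probability is $\mathcal O(n^2e^{-K/2})$. By (7), $\log n=\mathcal O(K^{1/7})$, so this is at most $e^{-\kappa/10}$. ∎

**Lemma 6.** *If Lemma 5(iii) holds and $t\gamma_t\le1/4$, then $L(\mathbf W_t)\ge1/8$.*

*Proof.* Let $i$ be the isolated sample from Lemma 5(iii). For $t'\le t$, formula (2) gives
$$|\boldsymbol\xi_{t'}[i]-\boldsymbol\xi_0[i]|\le\gamma_t\sum_{s<t'}|\boldsymbol\xi_s[i]|.$$
By induction on $t'$, the right side is at most $|\boldsymbol\xi_0[i]|/2$. Hence $|\boldsymbol\xi_t[i]|\ge1/2$. ∎

## Appendix F. Proof of Theorem 1

We work on the event of Lemma 5, so $\|\boldsymbol\xi_0\|_\infty\le3\sqrt K$. We verify the hypotheses of Lemma 2 with $\Gamma=K^3$.

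**Real eigenvalues.** Let $\mu\in[\lambda_{\min},\lambda_{\max}]$ and $x=2/(3\sqrt\kappa)$. Then $\beta_*=(1-x)/(1+x)$ and $x^2\le\eta_*\mu\le1/2$.

For NAG, the characteristic roots are complex conjugates, because $1-\eta_*\mu\le1-x^2=4\beta_*/(1+\beta_*)^2$. The same holds for HB, because $(1-\sqrt{\beta_*})^2\le x^2\le\eta_*\mu\le1$. In both cases their modulus is at most
$$\sqrt{\beta_*}\le\varrho:=1-\frac3{5\sqrt\kappa}.$$
For GD the roots have modulus at most $\varrho:=1-1/(2\kappa)$.

In all three cases, (5) and $b_j\le2\eta_*\beta^j$ give
$$4\sum_t\rho^{-t}\bar p_t(\varrho)\le K^3,\qquad\sum_j\rho^{-j-1}b_j\le\frac{2\eta_*}{\rho-\beta}\le1.\tag{14}$$

**Cases (a) and (b).** Use the monotone norm
$$N(\mathbf v)=\max\Big\{\max_{i\text{ not a probe}}|v_i|,\ B^{-2}\max_{i\text{ a probe}}|v_i|\Big\},\qquad M=B^2.$$
Let $\mathbf H$ be $\bar{\mathbf H}$ with the entries between probes and root samples set to zero. In the weighted row sums of $\mathbf G$ or $\bar{\mathbf H}$, these entries contribute at most $1/B$ at a root sample and at most $K/B$ at a probe. Hence
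$$N(\bar{\mathbf H}-\mathbf H)\le K/B,\qquad N(|\mathbf G|)\le4K.$$

The matrix $\mathbf H$ is block diagonal, and the weights are constant on each block. So $N(p_t(\mathbf H))=\|p_t(\mathbf H)\|_\infty$. On a tree,
$$p_t(\mathbf H_k)=p_t(1/3)\,\mathbf I\otimes(\mathbf I-\mathbf J_K/K)+p_t(\nu\mathbf I+\tau\mathbf A_k)\otimes\mathbf J_K/K .$$
By Lemma 3, its row sums are at most $2\bar p_t(\varrho)+2\bar p_t(1-c_0)\le4\bar p_t(\varrho)$ in absolute value. The same decomposition bounds the large cluster by $3\bar p_t(\varrho)$. A probe or an isolated sample contributes $|p_t(1/2)|\le\bar p_t(\varrho)$.

By (14), the first two hypotheses of Lemma 2 hold. The other two follow from
$$20KR+\frac KB\le\frac1{2K^3},\qquad 2B^2K^3\cdot4K\cdot3\sqrt K\le K^{69}\le R\sqrt m .$$
Therefore $\|\boldsymbol\xi_t\|_\infty\le6B^2K^{7/2}\rho^t\le K^{68}\rho^t$, which implies the claim.

**Case (c).** Use the Euclidean norm, with $M=1$ and $\mathbf H=\bar{\mathbf H}$. We have
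$$\|p_t(\bar{\mathbf H})\|\le\bar p_t(\varrho),\qquad\|\,|\mathbf G|\,\|\le4K,\qquad\|\boldsymbol\xi_0\|\le3\sqrt{Kn}.$$
Since $m\ge n\kappa^{200}$, all hypotheses of Lemma 2 hold. Hence $\|\boldsymbol\xi_t\|\le6K^{7/2}\sqrt n\,\rho^t$. ∎

## Appendix G. Proof of Theorem 2

We work on the event of Lemma 5, which does not depend on $(\eta,\beta)$. The rest of the proof is deterministic.

### Step 1: choice of the forest

Choose $y\in\{\pm1\}$ with $y\bar f\le0$, and put $\zeta=\bar f-y$. Then $1\le|\zeta|\le2\sqrt K$. Let $k$ be the least integer with
$$Q:=\frac{B|\zeta|2^{k/2}}{\sqrt m}\ge K^3,$$
and put $Y=|\zeta|\sqrt{K2^k}$. By (7), we have $K^{200}\le m\le2^\ell$. It follows that
$$Q=\frac{BY}{\sqrt{Km}}\in[K^3,2K^3],\qquad Y\ge2^{k/2}\ge K^{70},\qquad k\le\log_2m\le\ell\le K^{1/7}.\tag{15}$$
So the forest $\mathcal F_{k,y}$ exists. It is orthogonal to all other samples, so by (2) it evolves independently of them. On each of its trees, $\boldsymbol\xi_0=\zeta\mathbf 1+\tilde{\mathbf f}$ and $\|\zeta\mathbf 1\|\le Y$.

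### Step 2: the slow tunings

Let $\omega=\sqrt{\eta K}\le2$. If $\eta<K^{-2}$, then $t\gamma_t\le\eta t^2\le1/4$ for $t\le K/2$. If $1-\beta>c_1\omega/k$, then $\gamma_t\le\eta/(1-\beta)\le2k/(c_1K)$. In either case, Lemma 6 gives
$$L(\mathbf W_t)\ge1/8\qquad\text{for all }t\le\frac{c_1K}{8k}.\tag{16}$$

From now on, assume instead that
$$\eta\ge K^{-2},\qquad1-\beta\le c_1\omega/k.\tag{17}$$
Then Lemma 4 applies. Let $T=\infty$ if $1-\beta\ge1/K$, and $T=K$ otherwise. We will show that $L(\mathbf W_t)\ge1/8$ for all $t\le T$.

We first record three estimates:
$$\gamma_t\le4\ \ (t\le T),\qquad\sum_{t\le T}\|p_t(\mathbf H_k)\|\le K^5,\qquad2t_1\le\frac{4k^2}\omega\le K.\tag{18}$$
The first holds because $\gamma_t\le\eta\min\{t,1/(1-\beta)\}\le\eta K$. The third holds because $K^{-1/2}\le\omega\le2$ and $k\le K^{1/7}$.

For the second, an eigenvalue $\mu$ of $\mathbf H_k$ satisfies $1/(3K^2)\le\eta\mu\le4/5$. Non-real characteristic roots have modulus $\sqrt\beta$. Real roots are nonnegative, have product $\beta<1$, and satisfy $(1-\varrho_1)(1-\varrho_2)=\eta\mu$. So they lie in $[0,1-\eta\mu]$. Now apply (5), with $\varrho=1-1/(3K^2)$ if $T=\infty$, and with $\varrho=1$ if $T=K$.

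### Step 3: the trees stay in the linear regime

Let $*$ denote the probe of $\mathcal F_{k,y}$. Define the force that it exerts on neuron $r$, and the resulting displacement, by
$$\varphi_r(s)=-\frac{a_r}{\sqrt m}\,\mathbb I_{r*}(s)\,\boldsymbol\xi_s[*],\qquad u_r(t)=\sum_{s<t}\gamma_{t-s}\varphi_r(s).$$
In this step and the next, fix $t\le T$ and assume that
$$\sum_{s<t}\max_r|\varphi_r(s)|\le K^6Q.\tag{19}$$
Step 5 will establish (19) by induction.

Fix a tree of the forest. In this step, $\boldsymbol\xi_s$ denotes the residual restricted to that tree. We claim that all its samples are stable up to time $t$, and that
$$\sum_{s\le t}\|\boldsymbol\Pi\boldsymbol\xi_s-\zeta\,p_s(\mathbf H_k)\mathbf 1\|\le K^{-5}Y.\tag{20}$$

By Lemma 5(ii), $\|\boldsymbol\xi_0\|\le(1+\sqrt K)Y\le KY$. Let $j\le t$, and suppose that $\sum_{s<j}\|\boldsymbol\xi_s\|\le K^7Y$. This is trivial for $j=0$. By (2), (15), (18) and (19), up to time $j$ each pre-activation on the tree has moved by at most
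$$\frac{4K\cdot K^7Y}{\sqrt m}+\frac{4K^6Q}{B^3}=\frac{4K^{17/2}Q}B+\frac{4K^6Q}{B^3}\le R .$$
So the samples of the tree are stable up to time $j$.

Apply Lemma 1, and use (8) with $\mathbf H=\mathbf H_k$. The probe affects only the $K$ root samples. Hence, for $s<j$,
$$\|\mathbf e_s\|\le\sum_{s'\le s}b_{s-s'}\Big(5RK\|\boldsymbol\xi_{s'}\|+\frac{\sqrt{Km}}{B^3}\max_r|\varphi_r(s')|\Big).$$
Summing gives
$$\sum_{s<j}\|\mathbf e_s\|\le20RK^8Y+4K^6B^{-2}Y\le K^{-11}Y.$$
By (8) and (18),
$$\sum_{s\le j}\|\boldsymbol\xi_s-p_s(\mathbf H_k)\boldsymbol\xi_0\|\le K^{-6}Y.\tag{21}$$
In particular, $\sum_{s\le j}\|\boldsymbol\xi_s\|\le K^6Y+K^{-6}Y\le K^7Y$. By induction on $j$, stability and (21) hold for $j=t$.

Finally, $\boldsymbol\Pi$ commutes with $\mathbf H_k$ and fixes $\mathbf 1$. So Lemma 5(ii) gives
$$\sum_{s\le t}\|\boldsymbol\Pi p_s(\mathbf H_k)\boldsymbol\xi_0-\zeta p_s(\mathbf H_k)\mathbf 1\|\le K^5\|\boldsymbol\Pi\tilde{\mathbf f}\|\le K^7\le K^{-6}Y .$$
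Together with (21), this proves (20).

### Step 4: the signal received by the probe

Define $q_t=\operatorname{sign}(\zeta)\,Q\,S_t$, and write
$$h_{r*}(t)=a_rq_t+v_r(t).$$
We claim that (19) implies
$$|v_r(t)-u_r(t)|\le Q/K^2\qquad\text{for all }r.\tag{22}$$

Let $\operatorname{avg}_j$ denote the average over the $B^4K$ root samples of the forest. By (2),
$$h_{r*}(t)=h_{r*}(0)+u_r(t)-\frac{a_rBK}{\sqrt m}\sum_{s<t}\gamma_{t-s}\operatorname{avg}_j\big(\mathbb I_{rj}(s)\,\boldsymbol\xi_s[j]\big).\tag{23}$$

Put $\bar\xi_s=\zeta(p_s(\mathbf H_k)\mathbf 1)_{\rm root}$. We use three facts.

* Since $\boldsymbol\Pi$ preserves root entries, (20) gives $\sum_{s<t}|\boldsymbol\xi_s[j]-\bar\xi_s|\le K^{-5}Y$ for every root sample $j$.
* Stability and Lemma 5(iv) give $|\operatorname{avg}_j\mathbb I_{rj}(s)-1/2|\le R$.
* By (18), $\sum_{s<t}|\bar\xi_s|\le K^5Y$.

So replacing the average in (23) by $\bar\xi_s/2$ changes the right side by at most
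$$\frac{4BK}{\sqrt m}\,(K^{-5}+RK^5)\,Y\le8K^{-7/2}Q .$$

Summing (3) gives $\sum_{s<t}\gamma_{t-s}p_s(\mu)=(1-p_t(\mu))/\mu$. After the replacement, the last term of (23), with its sign, therefore equals
$$a_rq_t-\frac{a_rBK\zeta}{2\sqrt m}\,\psi(0).$$
By (12), the second summand has absolute value at most $\frac72Q2^{-k/2}$. Also $|h_{r*}(0)|\le\sqrt K\le K^{-5/2}Q$. Adding the three errors proves (22).

For later use, (9) and (18) give
$$|q_s|\le7Q,\qquad\sum_{s\le T}|q_s|\le4K^5Q.\tag{24}$$

### Step 5: every neuron is pushed off the probe

Let $U=200\,Qk^4/K$. We prove by induction on $t\le T$ that, for all $r$,
$$|v_r(t)|\le U\quad\text{if }t<2t_1,\qquad\qquad v_r(t)\le-Q/K^2\quad\text{if }t\ge2t_1.\tag{25}$$

Assume (25) at all times $s<t$. We first bound the forces at those times. Put $F_s=\frac1m\sum_ra_rh_{r*}(s)_+$. Since the probe has label $1$,
$$\varphi_r(s)=-a_r\mathbb I_{r*}(s)\,(F_s-m^{-1/2}).$$
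For $a\in\{\pm1\}$, let $\pi_a\in[1/3,2/3]$ be the fraction of neurons with sign $a$.

*Times $s<2t_1$.* Here $|F_s-\pi_{\operatorname{sign}(q_s)}q_s|\le U$. If $|q_s|>U$, then neuron $r$ is active exactly when $a_rq_s>0$. If $|q_s|\le U$, then $|F_s|\le5U/3$. In both cases,
$$\big|\varphi_r(s)+\pi_{a_r}(a_rq_s)_+\big|\le3U,\qquad\text{and hence}\qquad|\varphi_r(s)|\le8Q.\tag{26}$$

*Times $s\ge2t_1$.* An active neuron satisfies $a_rq_s\ge Q/K^2\ge1$ and $0\le h_{r*}(s)\le|q_s|$. Thus all active neurons have the same sign, and each of them satisfies $0\le a_rF_s\le|q_s|$. An inactive neuron has $\varphi_r(s)=0$. Hence, for every $r$,
$$-2|q_s|\le\varphi_r(s)\le|q_s|/\sqrt m.\tag{27}$$

By (18), (24), (26) and (27),
$$\sum_{s<t}\max_r|\varphi_r(s)|\le8KQ+8K^5Q\le K^6Q.$$
So (19) holds at time $t$, and with it (20) and (22).

If $t<2t_1$, then (18) and (26) give $|u_r(t)|\le8Q\eta t^2\le128\,Qk^4/K$. With (22), this yields $|v_r(t)|\le U$.

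If $t\ge2t_1$, note that the coefficients $b_j$ of HB are nonincreasing. So $\gamma_{t-s}\ge\gamma_t/2$ for $s<t_1$, while $\gamma_{t-s}\le\gamma_t$ for all $s$. By (26), (27), (10) and (24),
$$\begin{aligned}
u_r(t)&\le\gamma_t\Big(-\frac16\sum_{s<t_1}(a_rq_s)_++6t_1U+\frac{4K^5Q}{\sqrt m}\Big)\\
&\le\frac{\gamma_tQ}\omega\Big(-\frac12+\frac{2400\,k^6}K+\frac{8K^5}{\sqrt m}\Big)\le-\frac{\gamma_tQ}{4\omega}.
\end{aligned}$$
The last step uses $k^6/K\le K^{-1/7}$. Since $\gamma_t/\omega\ge\eta/\omega\ge K^{-3/2}$, estimate (22) gives
$$v_r(t)\le-\frac Q{4K^{3/2}}+\frac Q{K^2}\le-\frac Q{K^2}.$$
This completes the induction.

### Step 6: conclusion

For $t<2t_1$, we have $t\gamma_t\le\eta t^2\le16k^4/K\le1/4$. So $L(\mathbf W_t)\ge1/8$ by Lemma 6.

Now let $2t_1\le t\le T$. If no neuron is active on the probe, its output is $0$ and $L(\mathbf W_t)\ge1/2$. If some neuron is active, then (25) forces $|S_t|\ge K^{-2}$. By (9) and (20), the residual on any tree of the forest then has norm at least
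$$\|\zeta p_t(\mathbf H_k)\mathbf 1\|-K^{-5}Y\ge\Big(\frac2{7K^2}-\frac1{K^5}\Big)Y\ge1.$$
Hence, under (17), $L(\mathbf W_t)\ge1/8$ for all $t\le T$.

Take $c=c_1/100$. Since $T\ge K$ and $k\le\log_2m$, this bound and (16) prove (a).

Under the hypotheses of (b), we have $\omega\ge1/3$ and $1-\beta\ge1/K$. So (17) holds and $T=\infty$, which gives the bound for all $t$. Finally, $q_t\to0$ by (24). Then (25) shows that $h_{r*}(t)<0$ for all $r$ and all large $t$. ∎
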